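# Moment-Based Domain Adaptation in High Dimension: A Transport Inequality from Moments and Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment-based domain adaptation relies on the principle that distributions with similar moments and high entropy are close. The known bounds of this type become trivial in high dimension, where entropy differences grow with the dimension $d$. We prove a bound that does not.

Let $p$ be a $1$-strongly log-concave density on $\mathbb R^d$ with Fisher information $O(d)$. Let $q$ be an arbitrary density with nearly the same moments up to order $m$. We show that
$$W_2^2(p,q)\le 2\big(h(p)-h(q)\big)+\varepsilon d$$
once $m$ exceeds a threshold that depends on $\varepsilon$ but not on $d$. The factor $2$ is optimal. For Gaussian $p$ this is Talagrand's inequality.

It follows that the maximum entropy method recovers $p$, to any fixed accuracy per coordinate, from moments of dimension-free order. We also obtain a learning bound that requires no smoothness, convexity or concentration of the target distribution.

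## 1 Motivation and General Idea

Zellinger [21] asks under which conditions finitely many aligned moments allow a model to generalize from a source density $p$ to a target density $q$. His answer, see also [22], has the form
$$\|p-q\|_{L^1}\le C\,\|\boldsymbol\mu_p-\boldsymbol\mu_q\|_1+\sqrt{8\epsilon}. \tag{1}$$
Here $\boldsymbol\mu_p,\boldsymbol\mu_q$ are moment vectors, and both densities are assumed to be within $\epsilon$ of the largest entropy compatible with their moments. He leaves open how many moments are needed.

Entropy is additive over independent coordinates, so $\epsilon$ is typically of order $d$. However, Eq. (1) is trivial for $\epsilon\ge 1/2$. We therefore ask whether moments and entropy still determine a distribution when the entropy is only known *per coordinate*.

For the standard Gaussian $p$ they do. If $q$ has the same first two moments, then $d_{\rm KL}(q,p)=h(p)-h(q)$, and Talagrand's inequality [20] gives $W_2^2(p,q)\le2(h(p)-h(q))$. For a $1$-strongly log-concave density $p=e^{-V}$, the same reasoning [18] leaves the additional term $2\int V(q-p)$. Moments give no evident control of this term. The function $V$ is not a polynomial, and $q$ may live where $p$ has almost no mass.

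Our idea is to avoid $V$ and to couple $p$ and $q$ directly. We generate both by diffusions driven by one Brownian motion. The drift for $q$ consists of a part determined by the moments and a remainder whose energy is essentially the entropy difference. We then interpolate between the two diffusions through polynomials. The main difficulty is to show that these polynomials do not amplify the remainder, although they are unbounded and are evaluated under $q$.

This paper is structured as follows: Section 2 describes related work. Section 3 formulates the problem. Section 4 states the transport inequality and Section 5 the resulting learning bound. Section 6 gives the proofs and Section 7 concludes.

## 2 Related Work

In fixed dimension, the convergence of maximum entropy approximations is studied by Barron and Sheu [3] and by Borwein and Lewis [7]. In ergodic theory, Ornstein [17] calls a stationary process *finitely determined* if its entropy and finitely many marginals determine it in a per-coordinate transport distance. Our result is an analogue without stationarity or locality, with moments in place of marginals.

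The closest work is that of Baliga [2]. He considers densities whose logarithm has bounded Hessian and whose posteriors under Gaussian noise have uniformly bounded covariance. If *both* $p$ and $q$ are of this kind and share their moments up to order $m$, he proves the sharp bounds $d_{\rm KL}(p,q)=O(d/m^2)$ and $W_2^2(p,q)=O(d/m^3)$. His argument uses pointwise curvature bounds along the heat flow of both densities. These are not available for a general target, and are not known for the maximum entropy density. We replace all regularity assumptions on $q$ by one number, its entropy. Our rate in $m$ is weaker than his, and our source must be strongly log-concave.

Our proofs use the following earlier results and ideas.

- The main input is the polynomial approximation theorem of Bizeul and Klartag [4], which builds on Klartag and Putterman [14].
- The diffusion is Föllmer's [10]. Lehec [15] uses it to prove Talagrand's inequality, and Mikulincer and Shenfeld [16] study its contractivity.
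- That moments determine the polynomial part of a score is the principle of score matching [13].
- Our interpolation is modelled on forward-backward formulas of Alekseev–Gröbner type [9].
- The diagram formula for Appell polynomials is classical [11], and Appell tensors play a central role in [1, 5]. The use of tensor flattenings follows the noncommutative Khintchine inequalities [12].

## 3 Problem Formulation

We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors, and $|\cdot|_{\rm op}$ for the operator norm. We denote by $h$ the differential entropy, by $W_2$ the quadratic Wasserstein distance and by $\gamma_t$ the density of $N(0,tI)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

A density $p$ is *$1$-strongly log-concave* if $p/\gamma_1$ is log-concave. Up to scaling, this includes every Normal distribution truncated to a convex set, such as the unit cube.

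Let $\boldsymbol\phi_m$ be a basis of the polynomials of total degree at most $m$, orthonormal with respect to $p$. For $q$ with finite moments of order $m$, we use the moment distance
$$d_{\rm M}(p,q)=\Big|\int\boldsymbol\phi_m\,p-\int\boldsymbol\phi_m\,q\Big|.$$
It does not depend on the choice of the basis.

**Problem 1.** Given a strongly log-concave source $p$ and an arbitrary target $q$ with small $d_{\rm M}(p,q)$, bound $W_2^2(p,q)/d$ in terms of $(h(p)-h(q))/d$, using an order $m$ that does not depend on $d$.

## 4 Approach by a Transport Inequality

### 4.1 From Moments and Entropy to Wasserstein Similarity

Define
$$m_C(s,d)=\min\big\{\exp(s^{-C}),\ s^{-C}\log^2(2d)\big\}.$$
The first entry does not depend on the dimension. The second is polynomial in $1/s$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $p$ be a $1$-strongly log-concave density on $\mathbb R^d$ with Fisher information at most $\kappa d$, where $\kappa\ge1$. Let $\varepsilon\in(0,1/2]$ and $m\ge m_C(\varepsilon/\kappa,d)$. Then, for every density $q$,*
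$$d_{\rm M}(p,q)\le C^{-m}\quad\Longrightarrow\quad W_2^2(p,q)\le2\big(h(p)-h(q)\big)+\varepsilon d .$$

The Fisher information is only used to remove a small amount of noise. For a probability measure $\mu$, let $\mu_t$ be the density of $tX+\sqrt{t(1-t)}\,Z$, where $X\sim\mu$ and $Z\sim\gamma_1$ are independent.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $p$ be $1$-strongly log-concave, $s\in(0,1/4]$, $\tau\in[1/2,1-s]$ and $m\ge m_C(s,d)$. Then, for every probability measure $q$,*
$$d_{\rm M}(p,q)\le C^{-m}\quad\Longrightarrow\quad W_2^2(p_\tau,q_\tau)\le2\tau\big(h(p_\tau)-h(q_\tau)\big)+C\sqrt s\,d .$$

### 4.2 Convergence of High-Entropy Distributions

Let $h_m(p)$ be the supremum of the entropies of all densities with the same moments as $p$ up to order $m$.

**Corollary 3.** *Let $p,\kappa,\varepsilon,m$ be as in Theorem 1. Then $h_m(p)-h(p)\le\varepsilon d/2$. If $q$ has the same moments as $p$ up to order $m$ and $h(q)\ge h_m(p)-\delta d$, then*
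$$W_2^2(p,q)\le(2\delta+\varepsilon)\,d .$$
*If, in addition, $\nabla\log p$ is $\kappa$-Lipschitz and $\delta\le1$, then $d_{\rm KL}(q,p)\le C\kappa\sqrt{\delta+\varepsilon}\;d$.*

In particular, the maximum entropy density $p^*$ is close to $p$ whenever it exists. A bound on the entropy gap alone does not give this. It controls $d_{\rm KL}(p,p^*)$, whereas the transport inequality for $p$ requires $d_{\rm KL}(p^*,p)$.

### 4.3 Optimality

**Example 1 (The factor $2$ is optimal).** Let $p=\gamma_1$, $a\in(0,1)$ and $2\le m=o(d)$. By the Richter–Tchakaloff theorem [19], some random vector $U$ with at most $\binom{d+m}{m}=e^{o(d)}$ values has the moments of $\gamma_a$ up to order $m$. Let $q$ be the density of $U+\sqrt{1-a}\,Z$. It has the moments of $p$ up to order $m$, and
$$2(h(p)-h(q))\le-d\log(1-a).$$
For any $X\sim p$ on the same probability space, $\mathrm E|\mathrm E[X|U]|^2$ is at most twice the mutual information of $X$ and $U$, which is $o(d)$. Hence $\mathrm E\langle X,U\rangle=o(d)$ and
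$$W_2^2(p,q)\ge\big(2-2\sqrt{1-a}-o(1)\big)\,d .$$
The ratio of the two bounds tends to $1$ as $d\to\infty$ and then $a\to0$.

**Example 2 (Total variation cannot be used).** Condition $\gamma_1$ on the event that, in each of $r$ disjoint blocks of $m+1$ coordinates, the product of the coordinates is positive. This preserves all moments up to order $m$ and lowers the entropy by only $r\log2$. The total variation distance to $\gamma_1$ is $1-2^{-r}$.

## 5 A Learning Bound for Moment-Based Domain Adaptation

By Example 2, entropy per coordinate cannot control the risk of an arbitrary binary classifier. It does control regression with many outputs, such as the prediction of time series considered in [21, Chapter 5].

**Theorem 4.** *Let $p,\varepsilon,m,C$ be as in Theorem 1, let $q$ be a density and let $l$ be a vector-valued labeling function. Let $\widehat{\boldsymbol\mu}_p,\widehat{\boldsymbol\mu}_q$ be the means of $\boldsymbol\phi_m$ over independent samples from $p$ and $q$, each of size at least $4C^{2m}\delta^{-1}\int|\boldsymbol\phi_m|^2(p+q)$. Then the following holds with probability at least $1-\delta$: If $|\widehat{\boldsymbol\mu}_p-\widehat{\boldsymbol\mu}_q|\le C^{-m}/2$, then every $f$ for which $f-l$ is Lipschitz satisfies*
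$$\Big(\frac1d\int|f-l|^2q\Big)^{1/2}\le\Big(\frac1d\int|f-l|^2p\Big)^{1/2}+\mathrm{Lip}(f-l)\Big(2\,\frac{h(p)-h(q)}d+\varepsilon\Big)^{1/2}.$$

## 6 Proofs

We translate both distributions so that $p$ is centered. Then $\int|x|^2p\le d$. We fix $s\in(0,1/4]$ and $\tau\in[1/2,1-s]$.

### 6.1 Preliminaries from Approximation Theory

In Subsections 6.1 and 6.2, let $\nu=e^{-V}$ be the density of $\sqrt t\,X+\sqrt{1-t}\,Z$, where $X\sim p$ and $t\in[s,1-s]$. Then $I\preceq\nabla^2V\preceq I/s$. We write $\|\cdot\|$ for the norm of $L^2(\nu)$, and $\Pi_k$ for the orthogonal projection onto polynomials of degree at most $k$, applied entrywise.

Bizeul and Klartag [4, Theorem 1.1] prove that, for every $1$-strongly log-concave measure $\nu$, every $k\ge0$ and every $F\in H^1(\nu)$,
$$\|F-\Pi_kF\|^2\le\frac{\|\nabla F\|^2}{k+1}. \tag{2}$$
The case $k=0$ is the Poincaré inequality. For a polynomial $S$ of degree at most $n$, conditioning on $X$ and expanding in Hermite polynomials of $Z$ gives
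$$\|\nabla S\|^2\le\frac ns\|S\|^2,\qquad|\mathrm E\nabla^jS|^2\le j!\,s^{-j}\|S\|^2. \tag{3}$$

**Lemma 5.** *Let $G\in H^1(\nu)$ be matrix-valued with $|G|_{\rm op}\le1$, and let $r>0$. There is $G^\circ$ with $|G^\circ|_{\rm op}\le1$ such that, for all $n$,*
$$\|G-G^\circ\|^2\le r\|\nabla G\|^2,\qquad\|G^\circ-\Pi_nG^\circ\|\le(1+r)^{-(n+1)/2}\|G\|.$$

**Proof.** For $Y\sim\nu$ and an independent standard Gaussian $Z'$, let $Q_rg=\mathrm E[g(Y)\mid Y+\sqrt rZ']$. Put $G^\circ=Q_r^*Q_rG$, which is an average of values of $G$. Since $0\preceq Q_r^*Q_r\preceq I$,
$$\|G-G^\circ\|^2\le\langle G,G-G^\circ\rangle=\mathrm E\,\mathrm{Var}\big(G(Y)\mid Y+\sqrt rZ'\big)\le r\|\nabla G\|^2 .$$
The last step is the Poincaré inequality for the conditional law.

Let $g=G^\circ-\Pi_nG^\circ$. The operator $Q_u^*$ is Gaussian convolution and preserves degrees, so $Q_ug$ is orthogonal to polynomials of degree at most $n$ in $L^2(\nu*\gamma_u)$. The dissipation identity of [14], see also [4, Section 2], and Eq. (2) after rescaling give
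$$\frac{d}{du}\|Q_ug\|^2=-\|\nabla Q_ug\|^2\le-\frac{n+1}{1+u}\|Q_ug\|^2 ,$$
with norms in $L^2(\nu*\gamma_u)$. Therefore $\|g\|^2=\langle Q_rG,Q_rg\rangle\le(1+r)^{-(n+1)/2}\|G\|\|g\|$. ∎

### 6.2 Matrix Polynomials as Multipliers

Let $K$ be the cumulant generating function of $\nu$. The Appell tensors $A_j$ are defined by
$$A(z)=e^{\langle z,y\rangle-K(z)}=\sum_{j\ge0}\frac{\langle A_j(y),z^{\otimes j}\rangle}{j!}.$$
They are centered for $j\ge1$, and $\partial_i\langle T,A_j\rangle=j\langle T[e_i],A_{j-1}\rangle$ for symmetric $T$. Every polynomial has an expansion $S=\sum_j\langle T_j,A_j\rangle$ with $T_j=\mathrm E\nabla^jS/j!$. Iterating the Poincaré inequality, and using Eq. (3), we obtain
$$\|\langle T,A_j\rangle\|\le j!\,|T|,\qquad|T_j|\le s^{-j/2}\|S\|. \tag{4}$$

If $R$ is a matrix polynomial, its coefficient $T_j$ has a row index, a column index and $j$ further indices, called *legs*. A *flattening* regards $T_j$ as an operator from the column index and some of the legs to the row index and the other legs. Let $[R]$ be the largest operator norm of a flattening of a coefficient of $R$. This is a norm, and $[R^{\rm T}]=[R]$.

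**Lemma 6.** *If $R$ and $S$ are matrix polynomials of degrees at most $k$ and $n\ge1$, then*
$$\|RS\|\le[R]\,\big(2n(k+1)/s\big)^{4k+5}\,\|S\|.$$

**Proof.** For a set $I$ of legs, write $A_I$ and $c_I$ for the Appell and cumulant tensors with these legs. We have
$$\mathrm E\prod_iA(z_i)=\exp\Big(K\big(\textstyle\sum_iz_i\big)-\sum_iK(z_i)\Big). \tag{5}$$
Take two factors and expand the logarithm. For disjoint nonempty sets $I,J$ this gives
$$c_{I\cup J}=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\bigotimes_{B\in\pi}\mathrm E[A_{B\cap I}\otimes A_{B\cap J}],$$
where $\pi$ runs over the partitions of $I\cup J$ all of whose blocks meet both sets. By Eq. (4), the factor of $B$ has norm at most $|B|!$ as an operator from $B\cap I$ to $B\cap J$. Thus, as an operator from $I$ to $J$,
$$|c_{I\cup J}|_{\rm op}\le j^{3j},\qquad j=|I\cup J|. \tag{6}$$
Expanding the exponential in Eq. (5) gives the diagram formula: $\mathrm E\bigotimes_iA_{I_i}$ is the sum of $\bigotimes_{B\in\pi}c_B$ over all partitions $\pi$ of $\bigcup_iI_i$ with no block contained in a single $I_i$.

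We may assume that $S$ is a column. Expand each of the $2n+2$ factors in $\mathrm E\,S^{\rm T}(R^{\rm T}R)^nS$ in Appell tensors. There are at most $(n+1)^2(k+1)^{2n}$ terms. Each has at most $M=2n(k+1)$ legs and hence at most $M^M$ diagrams.

We evaluate a diagram from right to left, starting with the coefficient of $S$ as a vector. Say that a block *starts* at the first factor it meets.

- After a factor, apply the cumulant of each block starting there. It acts as an operator from the legs of the block in that factor to the remaining legs of the block. Both sets are nonempty, so Eq. (6) applies.
- At a factor $R$ or $R^{\rm T}$, apply the flattening whose input legs are those in blocks that started earlier.
- Finally, take the inner product with the coefficient of the last factor $S$.

The diagram is therefore at most $M^{3M}[R]^{2n}s^{-n}\|S\|^2$ in absolute value. For $\|S\|=1$, Jensen's inequality for the spectral measure of $R^{\rm T}R$ gives
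$$\|RS\|^2\le\big(\mathrm E\,S^{\rm T}(R^{\rm T}R)^nS\big)^{1/n}\le4(k+1)^2M^{8(k+1)}s^{-1}[R]^2 .\qquad∎$$

**Lemma 7.** *Let $G$ be matrix-valued with $d$ columns and $|G|_{\rm op}\le1$. For $k\ge1$ and $\eta\in(0,1/2]$ there is a matrix polynomial $R$ of degree at most $k$ with $\|R-\Pi_kG\|\le\eta\sqrt d$ and $[R]\le e^\ell$, where*$$\ell=\min\big\{\log d+k\log(1/s),\ (k/s)^{Ck}\log(1/\eta)\big\}.$$

**Proof.** For the first bound take $R=\Pi_kG$ and use Eq. (4). For the second, put $\Gamma=(k/s)^{Ck}$ with $C$ large, and define
$$\mathcal KF=\sum_{j\le k}\big\langle\mathrm E[F\otimes A_j],A_j\big\rangle .$$
This self-adjoint operator satisfies $\mathcal K=\Pi_k\mathcal K\Pi_k$. For $S$ of degree at most $k$, Eq. (4) gives $|\mathrm E[S\otimes A_j]|\le j!\|S\|$ and
$$\|S\|^2=\sum_j\langle T_j,\mathrm E[S\otimes A_j]\rangle\le\sqrt{k+1}\,s^{-k/2}\|S\|\,\langle S,\mathcal KS\rangle^{1/2}.$$
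So the spectrum of $\mathcal K$ on the range of $\Pi_k$ lies in $[1/\Gamma,\Gamma]$.

Let $b(F)$ be the supremum of $\|FS\|/\|S\|$ over vector polynomials $S$ of degree at most $k$. For $|I\cup J|\le k$, the identity
$$A(z+w)=A(z)A(w)\,e^{K(z)+K(w)-K(z+w)}$$
writes $A_{I\cup J}$ as a sum of at most $(2k)^k$ terms $\pm A_{I'}\otimes A_{J'}\otimes\bigotimes_Bc_B$. Here $I'\subseteq I$, $J'\subseteq J$, and every $B$ meets both $I$ and $J$.

The flattening of $\mathrm E[F\otimes A_{I'}\otimes A_{J'}]$ with input legs $I'$ has the bilinear form $\mathrm E\langle S',FS\rangle$, where $S=\langle T,A_{I'}\rangle$ and $S'=\langle T',A_{J'}\rangle$. Its norm is thus at most $k!\,b(F)$. With Eq. (6) we obtain
$$[\mathcal KF]\le(2k)^{5k}\,b(F).$$
Consequently $[\mathcal KG]\le\Gamma$. By Lemma 6, also $[\mathcal KR]\le\Gamma[R]$ for all $R$ of degree at most $k$.

Now let $j=\lceil\Gamma^2\log(1/\eta)\rceil$ and
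$$R=\sum_{i<j}(I-\mathcal K/\Gamma)^i\,\mathcal KG/\Gamma=\Pi_kG-(I-\mathcal K/\Gamma)^j\,\Pi_kG .$$
Then $[R]\le2^j$ and $\|R-\Pi_kG\|\le(1-\Gamma^{-2})^j\sqrt d\le\eta\sqrt d$. ∎

### 6.3 The Föllmer Process

In Subsections 6.3–6.5 we assume that $p$ and $q$ have exactly the same moments up to order $m$.

For $\mu\in\{p,q\}$, let $X\sim\mu$ and let $B$ be an independent standard Brownian bridge. Put
$$Y_t=tX+B_t,\qquad\xi_t=\frac{X-Y_t}{1-t},\qquad v_t^\mu(y)=\mathrm E_\mu[\xi_t\mid Y_t=y]=\nabla\log\frac{\mu_t}{\gamma_t}(y).$$
We use two standard facts [10, 15]. The process $W_t=Y_t-\int_0^tv_r^\mu(Y_r)\,dr$ is a Brownian motion in the filtration $(\mathcal F_t)$ of $Y$. Moreover, $\int_0^\tau\mathrm E_\mu|v_t^\mu|^2dt=2d_{\rm KL}(\mu_\tau,\gamma_\tau)$.

Set $\Lambda_t=\mathrm E_q|v_t^q|^2-\mathrm E_p|v_t^p|^2$. The second moments of $p_\tau$ and $q_\tau$ agree, and $\Lambda_t\ge-\mathrm E_p|\xi_t|^2\ge-2d$ for $t\le s$. Hence
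$$\int_s^\tau\Lambda_t\,dt\le2\big(h(p_\tau)-h(q_\tau)\big)+2sd. \tag{7}$$

Under $p$, the law of $X$ given $Y_t$ has Poincaré constant and covariance at most $1-t$. Let $\bar X$ be $X$ centered under this law, and let $H=\mathrm E[\bar X_i\bar X\bar X^{\rm T}\mid Y_t]$. The Cauchy–Schwarz and Poincaré inequalities give
$$|H|^2=\mathrm{Cov}(\bar X_i,\bar X^{\rm T}H\bar X\mid Y_t)\le2(1-t)^{3/2}|H|.$$
Now $\nabla v_t^p=\mathrm{Cov}(X|Y_t)/(1-t)^2-I/(1-t)$ and $\partial_i\nabla v_t^p=H/(1-t)^3$. With $L=2s^{-3/2}$, it follows for $t\le\tau$ that
$$-I/s\preceq\nabla v_t^p\preceq0,\qquad|\nabla^2v_t^p|\le L\sqrt d,\qquad\mathrm{Cov}_p(\xi_t\mid Y_t)\preceq I/s. \tag{8}$$

We repeatedly use the following *moment transfer*. A polynomial of degree at most $m$ in $X$, whose coefficients are integrable functionals of $B$, has the same expectation under $p$ and under $q$.

### 6.4 The Part of the Drift Not Determined by Moments

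Fix $t\in[s,\tau]$ and omit it from $v_t^\mu$. Norms and projections now refer to $L^2(p_t)$. We apply Subsections 6.1 and 6.2 in the variable $y=Y_t/\sqrt t$, which has density $\nu$. This substitution preserves degrees and does not increase gradients.

Consider matrix polynomials $R,R'$ with $d$ columns and degree at most $n'<N$, where $2N\le m$. For a polynomial $S$ we have $\mathrm E_\mu\langle Rv^\mu,S\rangle=\mathrm E_\mu\langle R\xi_t,S\rangle$. By moment transfer, the polynomial $\Pi_N(Rv^p)$ is therefore also the projection of $Rv^q$ onto degree at most $N$ in $L^2(q_t)$. Define
$$\beta_t(R,R')=\mathrm E_q\big\langle Rv^q-\Pi_N(Rv^p),\ R'v^q-\Pi_N(R'v^p)\big\rangle,$$
$$\Lambda(M)=\mathrm E_q\langle v^q,Mv^q\rangle-\mathrm E_p\langle v^p,Mv^p\rangle .$$
The form $\beta_t$ is positive semidefinite and additive over rows. Also $\Lambda(I)=\Lambda_t$.

**Lemma 8.** *If $N\ge s^{-5}(n'+2)^2$, then*
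$$\|Rv^p-\Pi_N(Rv^p)\|\le s\|R\|, \tag{9}$$
$$|\beta_t(R,R')-\Lambda(R^{\rm T}R')|\le s^2\|R\|\|R'\|,\qquad\beta_t(R,R)\le\frac2s\|R\|^2. \tag{10}$$

**Proof.** In the variable $y$ we have $v^p=(y-\nabla V)/\sqrt t$. For a row $\rho$ of $R$, put $\nabla^*\rho=\langle\rho,\nabla V\rangle-\operatorname{div}\rho$. Then $\langle\rho,v^p\rangle+\nabla^*\rho/\sqrt t$ is a polynomial of degree at most $N$.

Integration by parts and Eq. (3) give
$$\|\nabla^*\rho\|^2=\mathrm E\langle\rho,\nabla^2V\rho\rangle+\mathrm E\operatorname{tr}\big((\nabla\rho)^2\big)\le\frac{n'+1}s\|\rho\|^2 .$$
Since $\partial_i\nabla^*\rho=\nabla^*\partial_i\rho+(\nabla^2V\rho)_i$, it follows that $\|\nabla\nabla^*\rho\|\le(n'+2)\|\rho\|/s$. Eq. (2) and $t\ge s$ now yield Eq. (9).

By orthogonality in both spaces,
$$\beta_t(R,R')-\Lambda(R^{\rm T}R')=\mathrm E_p\big\langle Rv^p-\Pi_N(Rv^p),\ R'v^p-\Pi_N(R'v^p)\big\rangle .$$
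This proves the first part of Eq. (10). The second part then follows from Jensen's inequality, moment transfer and Eq. (8):
$$\Lambda(R^{\rm T}R)\le\mathrm E_q|R\xi_t|^2-\mathrm E_p|Rv^p|^2=\mathrm E_p|R(\xi_t-v^p)|^2\le\|R\|^2/s .\qquad∎$$

We now fix the parameters. Let $k=\lceil s^{-20}\rceil$ and $\eta=s^2$, and let $\ell$ be as in Lemma 7. With a sufficiently large absolute constant $C$, set
$$n=\lceil s^{-C}(1+\ell)\rceil,\qquad n'=n+k,\qquad N=\lceil s^{-5}(n'+2)^2\rceil .$$
Then $2N\le m_{C'}(s,d)$ for an absolute constant $C'$, so we may assume $m\ge2N$.

The next lemma is the key step. It shows that the polynomial approximation of a contraction under $p$ still acts as a contraction on the remainder of the drift under $q$.

**Lemma 9.** *Let $G:\mathbb R^d\to\mathbb R^{d\times d}$ satisfy $|G|_{\rm op}\le1$ and $|\nabla G|\le L\sqrt d$. Then*
$$\beta_t(\Pi_kG,\Pi_kG)\le\Lambda_t+Csd .$$

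**Proof.** Complete $G$ to the $2d\times d$ matrix
$$U=\begin{pmatrix}\sqrt{1-s^2}\;G\\ \big(I-(1-s^2)G^{\rm T}G\big)^{1/2}\end{pmatrix},\qquad U^{\rm T}U=I .$$
On matrices $\succeq s^2I$, the square root is $1/(2s)$-Lipschitz in the Euclidean norm. Hence $|\nabla U|^2\le8s^{-5}d$, and $\|U-\Pi_kU\|\le\eta\sqrt d$ by Eq. (2).

We approximate $U$ in two different ways. Lemma 7 gives $R_1$ of degree at most $k$ with $\|R_1-\Pi_kU\|\le\eta\sqrt d$ and $[R_1]\le e^\ell$. Lemma 5 with $r=s^9/8$ gives $U^\circ$ with $|U^\circ|_{\rm op}\le1$ and $\|U-U^\circ\|\le\eta\sqrt d$. Put $R_2=\Pi_nU^\circ$.

Write $U^\circ-R_2=\sum_{j>n}(\Pi_j-\Pi_{j-1})U^\circ$. Lemmas 5 and 6 give
$$\|R_1^{\rm T}(U^\circ-R_2)\|\le e^\ell\sqrt d\,\sum_{j>n}\big(2j(k+1)/s\big)^{4k+5}(1+r)^{-j/2}\le\eta\sqrt d$$
by the choice of $n$. Likewise $\|U^\circ-R_2\|\le\eta\sqrt d$. The decomposition
$$R_1^{\rm T}R_2-I=R_1^{\rm T}(R_2-U^\circ)+(R_1-U)^{\rm T}U^\circ+U^{\rm T}(U^\circ-U)$$
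therefore shows that $\|R_1^{\rm T}R_2-I\|\le4\eta\sqrt d$.

Both $R_1$ and $R_2$ are within $3\eta\sqrt d$ of $\Pi_kU$. By Eq. (10), consecutive terms of the sequence
$$\beta_t(\Pi_kU,\Pi_kU),\quad\beta_t(R_1,R_2),\quad\Lambda(R_1^{\rm T}R_2),\quad\beta_t(I,R_1^{\rm T}R_2),\quad\beta_t(I,I),\quad\Lambda_t$$
differ by at most $Csd$. The first term is at least $(1-s^2)\beta_t(\Pi_kG,\Pi_kG)$, by additivity over rows. Finally, $s^2\beta_t(\Pi_kG,\Pi_kG)\le2sd$ by Eq. (10). ∎

### 6.5 Proof of Theorem 2 for Equal Moments

**Step 1 (Interpolation).** We work under $q$, with the Brownian motion $W$ of Subsection 6.3. For random variables, $\|\cdot\|$ denotes the $L^2$-norm. Let $\varphi_{t,r}(y)$ be the solution of
$$y_r=y+\int_t^rv_u^p(y_u)\,du+W_r-W_t .$$
Eq. (8) and the first and second variation equations give
$$|\nabla\varphi_{t,r}|_{\rm op}\le1,\qquad|\nabla\varphi_{t,r}-I|_{\rm op}\le\frac{r-t}s,\qquad|\nabla^2\varphi_{t,r}|\le L\sqrt d. \tag{11}$$

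The vector $\widehat Y=\varphi_{0,\tau}(0)$ has density $p_\tau$. For $t\in[s,\tau]$ define
$$H_t=(\Pi_k\varphi_{t,\tau})(Y_t),\qquad e_t=\|H_t-\widehat Y\| .$$
The projection is taken in $L^2(p_t)$ for each fixed path of $W$. Since $H_\tau=Y_\tau$, we have $W_2(p_\tau,q_\tau)\le e_\tau$.

The map $\varphi_{t,\tau}$ is independent of $\mathcal F_t$. By Eq. (11) and moment transfer, both $H_s$ and $\widehat Y$ are within $(\int|y|^2p_s)^{1/2}\le\sqrt{sd}$ of $\varphi_{s,\tau}(0)$. Thus $e_s\le2\sqrt{sd}$.

Divide $[s,\tau]$ into intervals of equal length $\Delta\in[s^8/2,s^8]$, and let $[t,t']$ be one of them. The increments of $W$ after $t'$ are independent of $\mathcal F_{t'}$. In Steps 2 and 3 we condition on them. This makes $F=\varphi_{t',\tau}$ deterministic and leaves the law of $(Y_r)_{r\le t'}$ unchanged.

**Step 2 (Expansion of $H_t$).** For $r\in[t,t']$ put $F_r(y)=\mathrm EF(\varphi_{r,t'}(y))$ and $G_r=\nabla F_r$. By Eq. (11), $|G_r|_{\rm op}\le1$ and $|\nabla G_r|\le L\sqrt d$. The Clark–Ocone formula gives
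$$\varphi_{t,\tau}(y)=F_t(y)+\int_t^{t'}G_r(\varphi_{t,r}(y))\,dW_r. \tag{12}$$
The same formula bounds the total variance of $G_r(\varphi_{t,r}(y))$ by $\Delta L^2d$. Its mean is within $\Delta\sqrt d/s$ of $G_t(y)=\mathrm E[G_r(\varphi_{t,r}(y))\nabla\varphi_{t,r}(y)]$. Hence
$$\mathrm E|G_r(\varphi_{t,r}(y))-G_t(y)|^2\le2\Delta L^2d. \tag{13}$$

Write $\tilde F_r,\tilde G_r$ for the projections $\Pi_kF_r,\Pi_kG_r$ in $L^2(p_r)$. Project Eq. (12) in the variable $y$ and evaluate at $Y_t$. This gives
$$H_t=\tilde F_t(Y_t)+\tilde G_t(Y_t)(W_{t'}-W_t)+M_1,\qquad\mathrm E[M_1\mid\mathcal F_t]=0 .$$
The increments of $W$ on $[t,t']$ are independent of $Y_t$. Moment transfer and Eq. (13) therefore give $\|M_1\|\le\sqrt2\,\Delta L\sqrt d$.

In the same way, $\|H_t-\tilde F_t(Y_t)\|\le\sqrt{\Delta d}$. Eq. (12) also gives $\|\widehat Y-F_t(\varphi_{0,t}(0))\|\le\sqrt{\Delta d}$. Consequently,
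$$H_t-\widehat Y\ \text{ is within }2\sqrt{\Delta d}\text{ of an }\mathcal F_t\text{-measurable vector}. \tag{14}$$

**Step 3 (Expansion of $H_{t'}$).** Let $S_r=\Pi_N(\tilde G_rv_r^p)$, and consider the following functional of the path $Y$:
$$\mathcal E=\tilde F_{t'}(Y_{t'})-\tilde F_t(Y_t)-\int_t^{t'}\tilde G_r(Y_r)\,dY_r+\int_t^{t'}S_r(Y_r)\,dr .$$
Substituting $Y_r=rX+B_r$ shows that $\mathcal E$ is a polynomial of degree at most $N$ in $X$, whose coefficients are square integrable functionals of $B$. Its norm can therefore be computed under $p$.

Under $p$, with the corresponding Brownian motion, $F_{t'}(Y_{t'})=F_t(Y_t)+\int_t^{t'}G_r(Y_r)\,dW_r$. Subtract this identity from $\mathcal E$. Eqs. (2) and (9) then give
$$\|\mathcal E\|\le2\sqrt{d/k}+L\sqrt{\Delta d/k}+\Delta s\sqrt d\le C\Delta\sqrt{sd}.$$

Under $q$ we have $dY_r=v_r^q\,dr+dW_r$, so that
$$H_{t'}=\tilde F_t(Y_t)+\tilde G_t(Y_t)(W_{t'}-W_t)+M_2+D+\mathcal E,$$
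where
$$M_2=\int_t^{t'}\big(\tilde G_r(Y_r)-\tilde G_t(Y_t)\big)\,dW_r,\qquad D=\int_t^{t'}(\tilde G_rv_r^q-S_r)(Y_r)\,dr .$$
The norm of the integrand of $M_2$ can again be computed under $p$. By Eqs. (13) and (2), it is at most $(\sqrt{2\Delta}+2/\sqrt k)L\sqrt d$. Since $k\ge1/\Delta$, we get $\|M_2\|\le(2+\sqrt2)\Delta L\sqrt d$. Lemma 9 gives
$$\|D\|\le\int_t^{t'}\beta_r(\tilde G_r,\tilde G_r)^{1/2}\,dr\le\int_t^{t'}(\Lambda_r+Csd)^{1/2}\,dr .$$

**Step 4 (Summation).** We have shown that $H_{t'}-H_t=M+D+\mathcal E$, where $M=M_2-M_1$ satisfies $\mathrm E[M|\mathcal F_t]=0$ and $\|M\|\le5\Delta L\sqrt d$. By Eq. (14),
$$\|H_t-\widehat Y+M\|^2\le\|H_t-\widehat Y\|^2+45L^2\Delta^{3/2}d\le\|H_t-\widehat Y\|^2+C\Delta sd .$$
All error bounds are uniform in the increments on which we conditioned. Averaging over them gives
$$e_{t'}\le(e_t^2+C\Delta sd)^{1/2}+\int_t^{t'}(\Lambda_r+Csd)^{1/2}\,dr+C\Delta\sqrt{sd}.$$
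We iterate this, using $((\sqrt a+b)^2+a')^{1/2}\le\sqrt{a+a'}+b$ for $a,a',b\ge0$. The Cauchy–Schwarz inequality and Eq. (7) then yield
$$W_2(p_\tau,q_\tau)\le e_\tau\le\Big(2\tau\big(h(p_\tau)-h(q_\tau)\big)+Csd\Big)^{1/2}+C\sqrt{sd}.$$
The radicand is nonnegative, because $\Lambda_r+Csd\ge0$ by Lemma 9. Since $W_2(p_\tau,q_\tau)\le2\sqrt d$, the claimed inequality follows. ∎

### 6.6 Similar Moments and the Remaining Statements

**Proof of Theorem 2.** There is an absolute constant $C_0$ such that $\|P\|_{L^2(p)}\le C_0^m\|P\|_{L^1(p)}$ for every log-concave $p$ and every polynomial $P$ of degree at most $m$ [6, 8].

Suppose that $d_{\rm M}(p,q)\le(2C_0)^{-m}$, and put $\lambda=2^{-m}\le s$. Every nonnegative $P$ of degree at most $m$ then satisfies $|\mathrm E_pP-\mathrm E_qP|\le\lambda\mathrm E_pP$. Hence
$$\lambda\,\mathrm E_pP\le\frac{\mathrm E_pP-(1-\lambda)\mathrm E_qP}{\lambda}\le2\,\mathrm E_pP .$$
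The functional in the middle is strictly positive on nonzero nonnegative polynomials. It therefore lies in the interior of the convex cone generated by point evaluations, and is given by a finitely supported probability measure $\omega$.

The mixture $q'=(1-\lambda)q+\lambda\omega$ has exactly the moments of $p$ up to order $m$. Both $q$ and $\omega$ have second moment at most $2d$, so $W_2^2(q_\tau,q'_\tau)\le8\lambda d$. The entropies of $q_\tau$ and $\omega_\tau$ lie between $h(\gamma_{\tau s})$ and $h(\gamma_{2\tau})$. By concavity of the entropy,
$$h(q'_\tau)\ge h(q_\tau)-\tfrac12\lambda d\log(2/s).$$
It remains to apply Subsection 6.5 to $q'$. ∎

**Proof of Theorem 1.** Take $\tau=1-s$. Scaling, de Bruijn's identity and the decrease of Fisher information under convolution give
$$h(p_\tau)-h(q_\tau)=h(p*\gamma_{s/\tau})-h(q*\gamma_{s/\tau})\le h(p)+\kappa sd-h(q).$$
Moreover, $W_2(p,q)\le W_2(p_\tau,q_\tau)+3\sqrt{sd}$, and both distances are at most $3\sqrt d$. Dividing the inequality of Theorem 2 by $\tau$ therefore gives
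$$W_2^2(p,q)\le2\big(h(p)-h(q)\big)+2\kappa sd+C\sqrt s\,d .$$
Choose $s=c(\varepsilon/\kappa)^2$. ∎

**Proof of Corollary 3.** The first claim follows from Theorem 1 and $W_2^2\ge0$. The second follows from $h(p)-h(q)\le\delta d$. For the third, write $p=e^{-V}$. Taylor's formula along an optimal coupling gives
$$d_{\rm KL}(q,p)=h(p)-h(q)+\int V(q-p)\le\delta d+\sqrt{\kappa d}\;W_2(p,q)+\frac\kappa2W_2^2(p,q).\qquad∎$$

**Proof of Theorem 4.** By Chebyshev's inequality, $\widehat{\boldsymbol\mu}_p-\widehat{\boldsymbol\mu}_q$ is within $C^{-m}/2$ of its mean with probability at least $1-\delta$. On this event, the hypothesis implies $d_{\rm M}(p,q)\le C^{-m}$. Apply Theorem 1, and the triangle inequality in $L^2$ along an optimal coupling. ∎

## 7 Discussion

We have shown that a strongly log-concave density with Fisher information $O(d)$ is a stable near-maximizer of entropy under its own moment constraints, with an order of moments that does not depend on the dimension. For domain adaptation, this identifies the only way in which moment alignment with such a source can fail in Wasserstein distance per coordinate: the target must have lost entropy at the same scale. This supports the entropy condition of [21] in the regime where Eq. (1) gives no information.

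The result has limitations. It uses all mixed moments up to order $m$, not only marginal ones. The target entropy enters as a population quantity and is not estimated from the sample. The exponents in $m_C$ are not optimized.

We do not know whether $m$ can be polynomial in $1/\varepsilon$ and independent of $d$ at the same time. We also do not know whether a version of Theorem 1 holds for all log-concave sources.
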